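# An Invariant Law of Exploration in General State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information rewards control where a policy spends its time, but not how long it takes to get anywhere. We construct an intrinsic reward that needs no reference measure or metric and is exactly invariant under information-preserving maps. We prove that it controls exploration time in general state spaces. For each $\alpha<-1$, a single memoryless policy, giving up at most $\Delta$ in average reward, commutes between every two measurable sets in time $O_\alpha(C_\alpha L^{(\alpha-1)/(\alpha+1)}/\Delta)$. Here $L$ is the commute time of an agent that knows the two sets and has unlimited memory, and $C_\alpha$ is an invariant information capacity of the environment. The bound is optimal in all three parameters, even against goal-independent agents with memory. For $-1\le\alpha<1$, no polynomial bound exists. The result covers nonlinear systems of infinite rank. We also show, with no capacity assumption, that any policy which covers the environment up to a factor $\Gamma$ commutes within $O(\Gamma^2)$ times the worst-case travel time, and that the square is necessary.

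## 1 Introduction

An agent facing sparse rewards must reach places that it has no particular reason to visit. Artificial curiosity (Schmidhuber, 1991) supplies a reason in the form of an intrinsic reward. Nedergaard and Morales (2026) asked which intrinsic rewards are independent of how states are represented. Working in general state spaces, they singled out concave functions of the reciprocal occupancy. Among these they emphasized the $\alpha$-information rewards, which include count-based and maximum entropy exploration (Hazan et al., 2019). They left open which reward, and which $\alpha$, can be justified by a performance guarantee.

There are two obstacles. First, an occupancy density depends on a reference measure, which is itself part of the representation. If one state is split into many noisy copies that are counted equally, the agent is drawn to it. Second, the occupancy describes the long run without saying how long that is. Slow mixing of exploratory policies is a recognized problem (Tarbouriech and Lazaric, 2019; Mutti and Restelli, 2020), and memory can improve finite-time exploration (Mutti et al., 2022).

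Earlier guarantees address these obstacles separately. For $n$ points with symmetric travel costs, Coppersmith et al. (1993) constructed a random walk whose round trips are within a factor $n-1$ of optimal. Such bounds say nothing in continuous spaces. Coverability gives guarantees in general spaces (Xie et al., 2023; Amortila et al., 2024), but these concern coverage within episodes, where resets do the mixing.

In this paper, we remove both obstacles. Replacing values by increments in the variational formula for an $\alpha$-divergence gives an invariant intrinsic reward. We use it to prove the worst-case law

$$
\text{reward given up}\;\times\;\text{commute time}\;\;\asymp_\alpha\;\; C_\alpha\times(\text{optimal commute time})^{\frac{\alpha-1}{\alpha+1}},\qquad \alpha<-1 .
$$

One memoryless policy attains the upper bound for all pairs of goals at once. The numbers of states and actions do not appear, and no mixing, smoothness or linearity is assumed. The parameter that sets the curvature of the statistical manifold thus becomes an exponent of exploration time.

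## 2 Preliminaries

### 2.1 Markov kernels

The state space $\mathcal S$ is standard Borel, the action set $\mathcal A$ is finite, and $\mathcal X=\mathcal S\times\mathcal A$. The transition map $\delta$ is a Markov kernel from $\mathcal X$ to $\mathcal S$. We assume that all the measures $\delta(x)$ are absolutely continuous with respect to one probability measure $V$. This is used only for measurability and compactness; no reward or bound depends on $V$.

A kernel $\kappa$ from $\mathcal S$ to another standard Borel space $\tilde{\mathcal S}$ is *congruent* if some statistic $\phi$ recovers $s$ almost surely from a sample of $\kappa(s)$. It defines a new representation of the environment, $\tilde\delta(\tilde s,a)=\delta(\phi(\tilde s),a)\kappa$. Examples are changing coordinates and appending fresh noise whose law depends on the state.

### 2.2 Reinforcement learning

We study continuing interaction in steady state. A *behavior* $Q$ is a stationary process $x_i=(s_i,a_i)$, $i\in\mathbb Z$, in which $s_{i+1}$ has law $\delta(x_i)$ given $(x_j)_{j\le i}$. Actions may depend on the entire past. Mixtures of behaviors are behaviors, and we assume that at least one behavior exists.

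The *occupancy* of $Q$ is the law $p$ of $x_0$. Its state marginal $\bar p$ satisfies

$$\bar p=\int\delta(x)\,dp(x).\tag{1}$$

Let $\mathcal P$ be the convex set of probability measures satisfying (1). Each $p\in\mathcal P$ is the occupancy of the memoryless policy $\pi_p(a\mid s)=p(a\mid s)$, started from $\bar p$.

For a measurable reward $r:\mathcal X\to[0,1]$, write $R(Q)=R(p)=\int r\,dp$ and $R^*=\sup_{\mathcal P}R$.

### 2.3 Exploration

Let $A,B\subseteq\mathcal S$ be disjoint and measurable. A *crossing* is a time interval $[i,j]$ with $s_i\in A$, $s_j\in B$, and no visit to $A\cup B$ in between. Let $\nu_Q(A,B)$ be the probability that a crossing starts at time $0$. The *commute time* and the *optimal commute time* are

$$T_Q(A,B)=\frac1{\nu_Q(A,B)},\qquad L(A,B)=\inf_Q T_Q(A,B).$$

We write $T_p$ for the commute time of $\pi_p$. For two states of a finite irreducible chain, it is the usual expected round-trip time. The behavior defining $L(A,B)$ may be tailored to $A$ and $B$, whereas an exploring agent does not know them.

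### 2.4 Information geometry

For $\alpha<1$, the $\alpha$-divergence is an increasing function of the Rényi divergence $D_\lambda$ of order $\lambda=(1-\alpha)/2$. Its geometry is spherical for $|\alpha|<1$, flat for $\alpha=-1$, and hyperbolic for $\alpha<-1$. We include the limit $\alpha=-\infty$. For $\alpha<-1$, let

$$\theta=\frac{\alpha-1}{\alpha+1}\in[1,\infty).$$

This is the Hölder conjugate of $\lambda$, and $\theta=1$ at $\alpha=-\infty$. For a random variable $Z$ and any $t>0$, we write $\|Z\|_t=(\mathbb E|Z|^t)^{1/t}$.

## 3 Invariant displacement rewards

### 3.1 Measuring capacity

To avoid a reference measure, we compare the occupancy with the transition map. Define the *$\alpha$-novelty* and the *$\alpha$-capacity* by

$$N_p(x)=\exp D_\lambda(\delta(x)\,\|\,\bar p),\qquad C_\alpha=\sup_{p\in\mathcal P}\int N_p\,dp .$$

If $x$ leads deterministically to $s'$, then $N_p(x)=1/\bar p(s')$, the reciprocal occupancy. For $\alpha<-1$, Hölder duality shows that $N_p(x)$ is the least constant such that

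$$\Big(\int g\,d\delta(x)\Big)^{\theta}\le N_p(x)\int g^\theta\,d\bar p\qquad\text{for all measurable }g\ge0.\tag{2}$$

The capacity acts as an effective number of states.

**Proposition 3.1.**

1. *If the measures $\delta(x)$ span a space of dimension $d$, then $C_{-\infty}\le d$.*
2. *If $\delta(x)\le U$ for all $x$, for a finite measure $U$, then $C_{-3}\le U(\mathcal S)$.*
3. *Let $\alpha<-1$. Suppose $\mathcal X$ splits into $m$ measurable classes, with $D_\lambda(\delta(x)\|\delta(x'))\le\log b$ within each class. Then $C_\alpha\le mb$.*

### 3.2 Artificial curiosity with displacement rewards

Fix $\alpha<-1$. Substituting $g=|f|^{2/\theta}$ in (2) gives

$$N_p(x)=\sup_f\frac{\|f(y)\|_{2/\theta}^2}{\|f(s)\|_2^2},\qquad y\sim\delta(x),\ \ s\sim\bar p .$$

Thus novelty asks how large a feature can be after $x$, relative to its usual size. We ask how much a feature can *change*, relative to its usual change.

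A *feature* is a Markov kernel from $\mathcal S$ to a bounded interval. Equivalently, it is a bounded measurable function $f(s,\xi)$, evaluated each time with a fresh uniform variable $\xi\in[0,1]$, which we suppress. Its *energy* is

$$\mathcal E_p(f)=\mathbb E\,(f(s')-f(s))^2,\qquad (s,a)\sim p,\ \ s'\sim\delta(s,a).$$

The *$\alpha$-displacement reward* for playing $x$ and then $x'$ is

$$\rho_p(x,x')=\sup_f\frac{\|f(y')-f(y)\|^2_{2/\theta}}{\mathcal E_p(f)},\qquad y\sim\delta(x),\ \ y'\sim\delta(x')\ \text{ independent},\tag{3}$$

with $0/0=0$. Artificial curiosity with displacement rewards uses $r(x_i)+\beta\rho_p(x_i,x_{i+1})$.

**Proposition 3.2.** *A congruent change of representation leaves $C_\alpha$ unchanged. It also leaves $\rho_p$ unchanged when $p$ is carried to the new representation.*

Two further properties make this reward useful. First, no behavior can earn much of its own displacement reward, however slowly it mixes.

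**Lemma 3.3.** *If $Q$ has occupancy $p$, then $\mathbb E_Q\,\rho_p(x_0,x_1)\le 81\cdot48^\theta\,C_\alpha$.*

Second, any behavior that commutes much faster than $\pi_p$ must earn a large reward against $p$.

**Lemma 3.4.** *Let $p\in\mathcal P$, and let $Q$ be any behavior with $T_Q(A,B)<\infty$. Then*

$$T_p(A,B)\le128\cdot8^\theta\;\mathbb E_Q[\rho_p(x_0,x_1)]\;T_Q(A,B)^\theta .$$

The difficulty in Lemma 3.4 is that a journey made in many small steps has a small sum of squared displacements. We therefore track the *median* of a feature under $\delta(x_i)$. Medians commute with truncation, and truncating the feature separately for each step turns a bound on squared displacement into a bound on displacement.

## 4 Exploration time on curved statistical manifolds

### 4.1 The optimal exploration-exploitation trade-off

Suppose $C_\alpha<\infty$, and put $K=162\cdot48^\theta C_\alpha$. For $\beta>0$, call $p\in\mathcal P$ *sated* if

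$$R(Q)+\beta\,\mathbb E_Q\,\rho_p(x_0,x_1)\le R(p)+\beta K\qquad\text{for every behavior }Q.\tag{4}$$

This is a stopping condition for curiosity. By Lemma 3.3, any behavior that is within $\beta K/2$ of optimal for its own reward $r+\beta\rho_p$ has a sated occupancy.

**Theorem 4.1.** *Let $\alpha\in[-\infty,-1)$ and $C_\alpha<\infty$. For every $\beta>0$, the sated occupancies form a nonempty convex set. If $\Delta\in(0,1]$ and $\beta=\Delta/K$, every sated $p$ satisfies $R(p)\ge R^*-\Delta$ and*

$$T_p(A,B)\le\frac{C_\alpha}{\Delta}\,\big(c\,L(A,B)\big)^{\theta}\tag{5}$$

*for all disjoint measurable $A,B$. The constant $c$ is universal; one may take $c=2\cdot10^7$.*

Pure exploration is the case $r=0$, $\Delta=1$. At $\alpha=-\infty$ the bound is linear in $L$. For example, in an environment of rank $d$, one memoryless policy is within a factor $O(d)$ of the goal-directed optimum for every pair of goals.

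Since (5) holds for all sets, it applies to the set of unfavorable starting states. This turns it into a statement about hitting times.

**Corollary 4.2.** *Let $p$ be as in (5), and let $t>0$. Let $A$ be the set of states from which $\pi_p$ needs expected time more than $t$ to reach $B$. Then $L(A,B)\ge c^{-1}(t\Delta/C_\alpha)^{1/\theta}$.*

In words, the policy is slow only from places that no agent can connect quickly with the goal.

The next result shows that (5) cannot be improved by any other reward or by memory. It also shows that the restriction on $\alpha$ is necessary.

**Theorem 4.3.** *Let $L\ge4$. In each case below there is a finite environment with a family of goal pairs, all having optimal commute time at most $L$.*

1. *Let $\alpha<-1$, $C\ge2^{\theta+1}$ and $\Delta\in(0,1]$. The environment has $C_\alpha\le C$, and every behavior with $R(Q)\ge R^*-\Delta$ has commute time at least $(C/\Delta)(L/8)^\theta$ for some pair.*
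2. *Let $\alpha=-1$. The environment has $C_\alpha\le2$, and every behavior has commute time at least $2^{L/2}$ for some pair.*
3. *Let $|\alpha|<1$ and let $t$ be arbitrary. The environment has $C_\alpha\le2^{2/(1+\alpha)}$, and every behavior has commute time at least $t$ for some pair.*

For $\alpha<1$, bounded capacity therefore guarantees polynomial exploration time exactly when the geometry is hyperbolic.

### 4.2 What the occupancy alone certifies

The displacement reward uses the order in which states are visited. We now ask what follows from a condition on frequencies alone.

Say that $p\in\mathcal P$ has *coverage* $\Gamma\ge1$ if

$$\limsup_{n\to\infty}\frac1n\,\mathbb E\sum_{i<n}g(x_i)\le\Gamma\int g\,dp\tag{6}$$

for every bounded measurable $g\ge0$ and every strategy, stationary or not, started from $\bar p$. In a finite communicating environment, the least such $\Gamma$ is the concentrability coefficient $\max_{q\in\mathcal P}\max_x q(x)/p(x)$.

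**Theorem 4.4.** *Suppose $p$ has coverage $\Gamma$. Suppose that, for each of $A$ and $B$, some strategy reaches that set from every state in expected time at most $D$. Then*

$$T_p(A,B)\le48\,\Gamma^2D .$$

*For every even integer $\Gamma\ge4$, there is a finite example satisfying these hypotheses with $T_p(A,B)\ge\Gamma^2D/256$.*

This theorem uses neither finite capacity nor the measure $V$. Analyses of learning from one trajectory commonly assume concentrability and mixing separately (Antos et al., 2008). Theorem 4.4 shows that the former already bounds the commute times between reachable sets.

## 5 Toy examples

**Deterministic environments.** Let $\mathcal S$ be finite and $\alpha=-\infty$, and let $x,x'$ lead to $t,t'$. Join each two states by a conductance equal to the total flow between them under $p$. Splitting a feature into its mean and its noise shows that $\rho_p(x,x')$ is the effective resistance between $t$ and $t'$ when $t\ne t'$. When $t=t'$, it is $1/\bar p(t)$.

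**A failure of state information rewards.** Consider three states. In state 1, one action leads to 1 or 2 with equal probability, and the other leads to 3. State 2 returns to 1. In state 3, the agent may stay or return to 1. The state occupancies are

$$\bar p=(2y+z,\;y,\;w+z),\qquad w,y,z\ge0,$$

where $z$ is the flow from 1 to 3.

Suppose $y,z>0$. For small $\eta>0$, replacing $(w,y,z)$ by $(w+3\eta,\,y+\eta,\,z-3\eta)$ moves mass $\eta$ from state 1 to the less occupied state 2. This strictly increases $\sum_s\bar p(s)f(1/\bar p(s))$ for every strictly concave $f$, because $t\mapsto tf(1/t)$ is strictly concave.

Every steady-state optimum therefore has $y=0$ or $z=0$, and never commutes between states 2 and 3. A sated policy does so in bounded time, since $C_{-\infty}\le3$.

**Nonlinear dynamics.** Let $s'=F(s,a)+\sigma Z$ in $\mathbb R^n$, with $Z$ standard Gaussian. Assume only that $F$ is measurable and takes values in a $k$-dimensional ball of radius $\varrho$. The transition map typically has infinite rank.

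Here $D_\lambda(\delta(x)\|\delta(x'))=\lambda|F(x)-F(x')|^2/2\sigma^2$. Cover the range of $F$ by balls of radius $\sigma/\sqrt{2\lambda}$. Proposition 3.1(3) and Theorem 4.1 then give, for each $\lambda\in(1,\infty)$, a memoryless policy with

$$T_p(A,B)\le e\,\big(1+3\sqrt\lambda\,\varrho/\sigma\big)^k\,\big(c\,L(A,B)\big)^{1+1/(\lambda-1)}$$

for all disjoint measurable $A,B$. The exponent can be made arbitrarily close to one, and the ambient dimension $n$ plays no role.

## 6 Conclusion

Displacement rewards combine representation invariance with a guarantee on exploration time. They attain the optimal worst-case trade-off between reward and commute time using memoryless policies. The number of states is replaced by an information capacity, and $\alpha$ determines the exponent.

### 6.1 Limitations and open problems

Theorem 4.1 gives existence and a convex certificate. It does not bound the samples or computation needed to find a sated policy, which would require restricting the features in (3). The constants are not optimized, and the upper and lower bounds differ by a factor exponential in $\theta$. Finally, invariance removes fresh observation noise, but a distractor with its own persistent dynamics still contributes to $C_\alpha$.

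## Appendix A: Relation to earlier methods

The closest antecedent of Theorem 4.1 is the electrical construction of Coppersmith et al. (1993); see also Tetali (1994) for nonreversible chains. Two classical facts about finite networks guide our argument: Foster's (1949) identity for average resistance, and the triangle inequality for resistance. Lemmas 3.3 and 3.4 are their counterparts for spaces in which individual states have zero probability. Truncation is a standard tool for resistance forms (Kigami, 2001). Our count of slow modes is related to spectral results for hyperbounded operators (Miclo, 2015). The minimax step follows the pattern of optimal design (Kiefer and Wolfowitz, 1960).

The least $U(\mathcal S)$ in Proposition 3.1(2) is known as pushforward coverability. Amortila et al. (2024) use a truncated form of the novelty at $\alpha=-3$ to obtain episodic coverage. Boone (2025) and Gu et al. (2026) construct covering occupancies in finite environments. Chen et al. (1999) show that lifting a finite chain can speed up mixing by roughly a square root at most. In Theorem 4.4, the square falls on the coverage and the dependence on time is linear.

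Rewarding movement in learned features is an established practical idea (Raileanu and Rocktäschel, 2020; Park et al., 2024). Viteri et al. (2026) assess intrinsic rewards by the information acquired about an unknown world, a criterion different from travel time.

## Appendix B: Proofs

### B.1 Proof of Proposition 3.1

(1) Fix $p\in\mathcal P$ and a finite measurable partition of $\mathcal S$. By (1), cells with $\bar p(G)=0$ have $\delta(x,G)=0$ for $p$-almost every $x$. Let $G_1,\dots,G_n$ be the other cells, and let $j(x)$ be the least maximizer of $\delta(x,G_j)/\bar p(G_j)$. Define

$$W_{ij}=\frac1{\bar p(G_j)}\int_{\{j(x)=i\}}\delta(x,G_j)\,dp(x).$$

This matrix is nonnegative, has column sums one by (1), and has rank at most $d$. It therefore has at most $d$ nonzero eigenvalues, each of modulus at most one. Hence

$$\int\max_j\frac{\delta(x,G_j)}{\bar p(G_j)}\,dp(x)=\operatorname{tr}W\le d .$$

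Along a refining sequence of partitions that generates the $\sigma$-algebra, the integrand increases to $N_p(x)$ for $p$-almost every $x$. Monotone convergence finishes the proof.

(2) Take densities with respect to $U$, so that $\delta(x,s)\le1$. By (1),

$$\int N_p\,dp=\int_{\{\bar p(s)>0\}}\frac{\int\delta(x,s)^2\,dp(x)}{\bar p(s)}\,dU(s)\le U(\mathcal S).$$

(3) Let $X$ be a class with $p(X)>0$. For $x,x'\in X$ and $g\ge0$, Hölder's inequality gives $(\int g\,d\delta(x))^\theta\le b\int g^\theta d\delta(x')$. Average over $x'\in X$ under $p$, and apply (1) and (2). This gives $N_p(x)\le b/p(X)$ on $X$. Each class thus contributes at most $b$ to $\int N_p\,dp$. ∎

### B.2 Proof of Proposition 3.2

Every occupancy of the new environment projects under $\phi$ to some $p\in\mathcal P$, and by (1) its state marginal is $\bar p\kappa$. Conversely, each $p$ lifts to the occupancy of the policy $\pi_p(\cdot\mid\phi(\tilde s))$. Data processing through $\kappa$ and through $\phi$ gives

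$$D_\lambda(\delta(x)\kappa\,\|\,\bar p\kappa)=D_\lambda(\delta(x)\,\|\,\bar p).$$

So the capacities agree.

Under the lifted occupancy, $\tilde s$ and $\tilde s'$ are independent samples of $\kappa(s)$ and $\kappa(s')$, given $(s,s')$. Composition with $\kappa$ turns a feature of $\tilde{\mathcal S}$ into a feature of $\mathcal S$, and composition with $\phi$ does the reverse. Both operations preserve the numerator and denominator in (3). ∎

### B.3 Proof of Lemma 3.3

Assume $C_\alpha<\infty$, and write $N=N_p$ and $\mathcal E=\mathcal E_p$. For $p$-almost every $x$, $\delta(x)$ has a density $k(x,\cdot)$ with respect to $\bar p$.

Append independent uniform variables to the states, $z_i=(s_i,\xi_i)$, and work in $\mathcal H=L^2(\bar p\otimes\mathrm{Leb})$. For $f\in\mathcal H$, let $\delta f(x)$ be the mean of $f$ under $\delta(x)\otimes\mathrm{Leb}$. Let $S$ be the self-adjoint contraction on $\mathcal H$ with

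$$\langle f,Sf\rangle=\mathbb E f(z_0)f(z_1)=\mathbb E f(z_0)\,\delta f(x_0).$$

Then $\mathcal E(f)=2\langle f,(I-S)f\rangle$. Let $\mathcal W$ be the spectral subspace of $S$ for the interval $(1/2,1]$.

*Step 1: there are few slow modes.* Put $G_x=\{s:k(x,s)>16^\theta N(x)\}$. Markov's inequality gives $\bar p(G_x)\le16^{-\theta}/N(x)$. By (2), $\delta(x,G_x)\le1/16$.

Split the operator $\delta:\mathcal H\to L^2(p)$ as $\delta_1+\delta_2$, where $\delta_2$ integrates over $G_x$. Cauchy–Schwarz gives $(\delta_2f)^2\le\delta(f^2)/16$, so $\|\delta_2\|\le1/4$ by (1). The Hilbert–Schmidt norm of $\delta_1$ satisfies

$$\|\delta_1\|_{\mathrm{HS}}^2=\iint_{s\notin G_x}k(x,s)^2\,d\bar p(s)\,dp(x)\le16^\theta C_\alpha .$$

A unit vector $e\in\mathcal W$ has $\|\delta e\|\ge\langle e,Se\rangle>1/2$, and hence $\|\delta_1e\|>1/4$. Summing over orthonormal vectors yields

$$\dim\mathcal W\le16^{\theta+1}C_\alpha .\tag{7}$$

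In particular, $\mathcal W$ has a finite orthonormal basis $(e_l)$ of eigenvectors of $S$.

*Step 2: each slow mode contributes a constant.* With $y,y'$ as in (3), put

$$d_l(x,x')=\mathbb E(e_l(y')-e_l(y))^2 .$$

Given $(x_0,x_1)$, the variable $z_2$ has the law of $y'$. Separating the variance of $e_l(y)$ therefore gives

$$\mathbb E\,d_l(x_0,x_1)=\|e_l(z_1)-\delta e_l(x_0)\|_2^2+\|e_l(z_2)-\delta e_l(x_0)\|_2^2 .$$

The first term is at most $\mathcal E(e_l)$, because $\delta e_l(x_0)$ is the conditional mean of $e_l(z_1)$ given $(x_0,\xi_0)$. The second is at most $4\mathcal E(e_l)$, by the triangle inequality through $e_l(z_1)$. Thus

$$\mathbb E\,d_l(x_0,x_1)\le5\,\mathcal E(e_l).\tag{8}$$

If $\mathcal E(e_l)=0$, then $d_l=0$ almost surely, and we omit this index from the sums below.

*Step 3: arbitrary features.* Write $f=g+j$ with $g\in\mathcal W$ and $j\perp\mathcal W$. Then $\mathcal E(f)=\mathcal E(g)+\mathcal E(j)$ and $\|j\|^2\le\mathcal E(j)$. By (2),

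$$\|j(y)\|_{2/\theta}^2\le N(x)\,\mathcal E(f),\qquad\|j(y')\|_{2/\theta}^2\le N(x')\,\mathcal E(f).$$

The $e_l$ are orthogonal for $\mathcal E$, and $2/\theta\le2$. Cauchy–Schwarz therefore gives

$$\|g(y')-g(y)\|^2_{2/\theta}\le\mathcal E(f)\sum_l\frac{d_l(x,x')}{\mathcal E(e_l)} .$$

These inequalities hold outside a null set of pairs $(x,x')$ that does not depend on $f$.

For any three random variables, $\|\sum_i Z_i\|^2_{2/\theta}\le3^\theta\sum_i\|Z_i\|^2_{2/\theta}$. This follows from Minkowski's inequality if $\theta\le2$, and from subadditivity of $t^{2/\theta}$ otherwise. Consequently,

$$\rho_p(x,x')\le3^\theta\Big(N(x)+N(x')+\sum_l\frac{d_l(x,x')}{\mathcal E(e_l)}\Big).$$

By (7) and (8), the expectation is at most $3^\theta(2+5\cdot16^{\theta+1})C_\alpha\le81\cdot48^\theta C_\alpha$. ∎

### B.4 Proof of Lemma 3.4

Let $P$ be the state kernel of a fixed version of $\pi_p$. Let $h(s)$ be its probability of reaching $B$ before $A$ from $s$. Then $h=0$ on $A$, $h=1$ on $B$, and $Ph=h$ elsewhere. Since $\int(h-Ph)\,d\bar p=0$, the crossing rate $\nu=1/T_p(A,B)$ satisfies

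$$\nu=\int_APh\,d\bar p=\int_B(1-Ph)\,d\bar p .$$

*Step 1: energy is spread evenly over levels.* For $u\in(0,1)$, define the discrete Tanaka remainder

$$\varphi_u(v,z)=(z-u)_+-(v-u)_+-\mathbf 1\{v>u\}(z-v).$$

It equals $|z-u|$ if exactly one of $v,z$ exceeds $u$, and is zero otherwise. Under $\pi_p$, stationarity gives

$$\mathbb E\,\varphi_u(h(s_0),h(s_1))=\int_{\{h>u\}}(h-Ph)\,d\bar p=\nu .\tag{9}$$

Let $c_I$ be the nearest-point projection onto a closed interval $I\subseteq[0,1]$. Integrating over the levels between $c_I(v)$ and $c_I(z)$ shows that

$$\int_I\varphi_u(v,z)\,du\ge\tfrac12(c_I(z)-c_I(v))^2 .$$

Together with (9), this gives

$$\mathcal E_p(c_I\circ h)\le2\nu|I| .\tag{10}$$

*Step 2: medians move slowly.* We may assume $\mathbb E_Q\rho_p<\infty$. Let $m(x)$ be the least median of $h$ under $\delta(x)$. Fix $(x,x')$ with $\rho=\rho_p(x,x')<\infty$, and set

$$\zeta=128\cdot4^\theta\,\nu\rho .$$

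Let $I$ be the interval between $m(x)$ and $m(x')$. With probability at least $1/4$, the feature $c_I\circ h$ takes opposite endpoints of $I$ at $y$ and $y'$. By (3) and (10), $4^{-\theta}|I|^2\le2\nu\rho|I|$. Hence

$$|m(x')-m(x)|\le\zeta/64 .\tag{11}$$

*Step 3: outcomes are usually near the median.* Let $b(x)=\mathbb P(|h(y)-m(x)|>1/4)$. We claim that

$$b(x)\le\zeta^{1/\theta}.\tag{12}$$

This is trivial if $\zeta\ge1$. Otherwise (11) gives $|m(x')-m(x)|\le1/8$. Whichever way $h(y)$ deviates from $m(x)$, the value $h(y')$ lies weakly on the opposite side of $m(x')$ with probability at least $1/2$. Therefore

$$\mathbb P(|h(y')-h(y)|>1/8)\ge b(x)/2 .$$

Apply (3) to $h$, and (10) with $I=[0,1]$. We obtain $(b(x)/2)^\theta/64\le2\nu\rho$, which implies (12).

*Step 4: charging crossings.* Under $Q$, call step $i$ *exceptional* if $|h(s_{i+1})-m(x_i)|>1/4$. This has probability $\mathbb E_Q\,b(x_i)$.

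Consider a crossing $[i,j]$. Either step $i-1$ is exceptional, or step $j-1$ is exceptional, or $m(x_{j-1})-m(x_{i-1})\ge1/2$. Distinct crossings occupy disjoint time intervals. Count the crossings in a window of length $n$, take expectations, divide by $n$, and let $n\to\infty$. The result is

$$\nu_Q(A,B)\le\mathbb E_Q\,b(x_0)+2\,\mathbb E_Q|m(x_1)-m(x_0)| .$$

Put $Z=\mathbb E_Q\zeta$. By (11), (12) and Jensen's inequality, $\nu_Q\le Z^{1/\theta}+Z/32$. Since also $\nu_Q\le1$, we have $\nu_Q\le2Z^{1/\theta}$ in all cases. Thus

$$\nu_Q^\theta\le128\cdot8^\theta\,\nu\,\mathbb E_Q\rho_p ,$$

which is the assertion. ∎

### B.5 Proof of Theorem 4.1

We use two standard results.

- A bounded subset of $L^1$ of a finite measure is relatively weakly compact if $\sup_p\int_{G_n}|p|\to0$ for every disjoint sequence $(G_n)$. This is the Dunford–Pettis criterion (Dunford and Schwartz, 1958, §IV.8).
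- On a product of two simplices, a real function that is convex and lower semicontinuous in its first argument and affine in its second satisfies $\min\max=\max\min$ (Sion, 1958).

*Step 1: $\mathcal P$ is weakly compact.* By (1), $\mathcal P$ is a bounded, weakly closed subset of $L^1(V\otimes\text{counting})$. Since $\mathcal A$ is finite, it suffices to check the criterion on sets of states.

Suppose that $G_1,\dots,G_n$ are disjoint, and that $\bar p_i(G_i)\ge\eta>0$ for some $p_1,\dots,p_n\in\mathcal P$. Let $p$ be the average of the $p_i$. By (2), $N_p(x)\ge\delta(x,G_i)^\theta/\bar p(G_i)$ for every $i$. Jensen's inequality and (1) give

$$C_\alpha\ge\frac1n\sum_i\int N_p\,dp_i\ge\frac{\eta^\theta}n\sum_i\frac1{\bar p(G_i)}\ge n\eta^\theta .$$

So $n\le C_\alpha\eta^{-\theta}$, and the criterion holds.

*Step 2: convexity and semicontinuity.* Fix a countable algebra generating the $\sigma$-algebra of $\mathcal S\times[0,1]$. Every feature is a uniformly bounded, $V\otimes\mathrm{Leb}$-almost everywhere limit of rational simple functions over this algebra. By dominated convergence, $\rho_p$ is thus the supremum of countably many functions

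$$\frac{\|f(y')-f(y)\|^2_{2/\theta}}{\mathcal E_p(f)+\eta},\qquad\eta\in\mathbb Q_{>0}.$$

In particular, $\rho_p$ is measurable.

Each energy is affine and weakly continuous in $p$. The $Q$-expectation of a maximum of finitely many of these ratios is therefore convex and weakly continuous in $p$. By monotone convergence,

$$G(p,Q)=R(Q)-R(p)+\beta\,\mathbb E_Q\rho_p$$

is convex and weakly lower semicontinuous in $p$. It is affine in $Q$.

*Step 3: existence.* The sated occupancies form the intersection, over all $Q$, of the closed convex sets $\{p:G(p,Q)\le\beta K\}$. By compactness, it suffices to treat finitely many behaviors $Q_1,\dots,Q_n$.

For $t$ in the probability simplex, let $Q_t=\sum_it_iQ_i$, with occupancy $q_t$. Let $q_*$ be the occupancy of the uniform mixture. For $\eta\in(0,1)$, put $p_t=(1-\eta)q_t+\eta q_*$.

By (3), $p\ge aq$ with $a>0$ implies $\rho_p\le\rho_q/a$. Lemma 3.3 therefore shows that $G(p_t,Q_{t'})$ is finite for all $t,t'$, and that

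$$G(p_t,Q_t)\le\eta+\frac{\beta K}{2(1-\eta)}\le\beta K$$

when $\eta$ is small enough. The minimax theorem gives

$$\min_t\max_{t'}G(p_t,Q_{t'})=\max_{t'}\min_tG(p_t,Q_{t'})\le\beta K .$$

So every finite intersection is nonempty.

*Step 4: the bounds.* Let $p$ be sated with $\beta=\Delta/K$. Since $\rho_p\ge0$, (4) gives $R(p)\ge R^*-\Delta$. Since $r\in[0,1]$, it also gives

$$\mathbb E_Q\rho_p\le K+1/\beta\le2K/\Delta\qquad\text{for every }Q.$$

Apply Lemma 3.4 and take the infimum over $Q$:

$$T_p(A,B)\le41472\cdot384^\theta\,\frac{C_\alpha}\Delta\,L(A,B)^\theta .$$

Finally, $41472\cdot384^\theta\le(2\cdot10^7)^\theta$ for $\theta\ge1$. ∎

### B.6 Proof of Corollary 4.2

In the stationary chain of $\pi_p$, let $E_i$ be the event that $s_i\in A$ and the previous visit to $A\cup B$ was in $B$. These entrances alternate with crossings, so $\mathbb P(E_0)=\nu=1/T_p(A,B)$.

Let $\tau$ be the first nonnegative time in $B$. The Markov property and stationarity give

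$$\nu t\le\mathbb E[\mathbf 1_{E_0}\tau]=\sum_{j\ge0}\mathbb P\big(E_{-j},\ s_{-j},\dots,s_0\notin B\big)\le1,$$

because the events in the sum are disjoint. Thus $T_p(A,B)\ge t$, and (5) gives the claim. ∎

### B.7 Proof of Theorem 4.3

Let $\varepsilon=2/L\le1/2$. The states and the actions are both $0,1,\dots,n$. From any state, action $i\ge1$ leads to state $i$ with probability $\varepsilon$, and to state $0$ otherwise. Action $0$ leads to state $0$. The reward is one for action $0$ and zero otherwise, so $R^*=1$.

The goal pairs are $(\{0\},\{i\})$ for $i\ge1$. Always playing $i$ gives crossing rate $\varepsilon(1-\varepsilon)\ge1/L$.

Let a behavior have action frequencies $t_i$. Then $\bar p(i)=\varepsilon t_i$ for $i\ge1$, and $\bar p(0)\ge1-\varepsilon$. If $R(Q)\ge1-\Delta$, some $i\ge1$ has $t_i\le\Delta/n$. Each crossing ends with a visit to $i$, so

$$T_Q(\{0\},\{i\})\ge\frac n{\varepsilon\Delta}.\tag{13}$$

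(1) Action $0$ has novelty at most $2$. For finite $\lambda$, using $(\lambda-1)(\theta-1)=1$, action $i\ge1$ has novelty at most

$$(1+\varepsilon t_i^{1-\lambda})^{\theta-1}\le2^{\theta-1}\max\{1,\varepsilon^{\theta-1}/t_i\}.$$

The last bound also holds for $\theta=1$. Hence $C_\alpha\le2^\theta+2^{\theta-1}n\varepsilon^{\theta-1}$.

Choose $n=\lfloor2^{-\theta}C\varepsilon^{1-\theta}\rfloor$. Then $C_\alpha\le C$, and the right side of (13) is at least

$$2^{-\theta-1}C\varepsilon^{-\theta}/\Delta\ge(C/\Delta)(L/8)^\theta .$$

(2) Delete action $0$. Then $\bar p(0)=1-\varepsilon$, and (13) holds for every behavior with $\Delta=1$. At $\alpha=-1$, action $i$ has novelty $t_i^{-\varepsilon}$, so $C_{-1}\le n^\varepsilon$. Take $n=\lfloor2^{1/\varepsilon}\rfloor$.

(3) Again delete action $0$. For $\lambda\in(0,1)$, state $0$ contributes $1-\varepsilon$ to $\sum_s\delta(x,s)^\lambda\bar p(s)^{1-\lambda}$. Thus

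$$C_\alpha\le(1-\varepsilon)^{-1/(1-\lambda)}\le2^{2/(1+\alpha)}$$

for every $n$. Take $n\ge t$. ∎

### B.8 Proof of Theorem 4.4

*Upper bound.* Use $h$, $\nu$ and $\varphi_u$ from B.4. Put $k=\lceil2\Gamma\rceil\le3\Gamma$ and $w=1/(2k)$. The interval $(0,1)$ contains $k$ disjoint open intervals of length $2w$. One of them, $J=(u-w,u+w)$, satisfies $\bar p(h\in J)\le1/k$.

Consider the strategy that repeats the following round:

1. Travel to $A$.
2. Travel towards $B$, stopping as soon as $h>u$.
3. Follow $\pi_p$ for as long as $h\in J$.

Let $M_n$ be the number of rounds started before time $n$. The first two phases of a round last at most $2D$ steps in conditional expectation. Hence

$$n\le2D\,\mathbb EM_n+\mathbb E\sum_{i<n}\mathbf 1\{h(s_i)\in J\}.\tag{14}$$

Give each step the nonnegative payoff $\varphi_u(h(s_i),h(s_{i+1}))$. Consider a round whose second phase ends at a time $\sigma\le n$, with $h(s_\sigma)=z>u$. The last step of that phase earns $z-u$.

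Let $\tau\le\infty$ be the end of the third phase, and put $Y=h(s_{\tau\wedge n})$. During that phase, $h$ is a bounded martingale, because $J\subseteq(0,1)$. Condition on the history up to $\sigma$. By the definition of $\varphi_u$ and optional stopping, the third phase earns $\mathbb E(Y-u)_+-(z-u)$ up to time $n$. The round therefore earns at least

$$\mathbb E(Y-u)_+=\tfrac12\big(\mathbb E|Y-u|+z-u\big)\ge\tfrac w2\,\mathbb P(\tau\le n).$$

At least $M_n-1$ rounds end by time $n$. Summing over rounds gives

$$\mathbb E\sum_{i<n}\varphi_u(h(s_i),h(s_{i+1}))\ge\tfrac w2(\mathbb EM_n-1).\tag{15}$$

Apply (6) twice: to the indicator in (14), and to the conditional mean of the payoff given $x_i$. The latter has $p$-integral $\nu$ by (9). Combining (14) and (15), dividing by $n$, and letting $n\to\infty$ gives

$$1\le\frac{4D}w\,\Gamma\nu+\frac\Gamma k\le8kD\Gamma\nu+\frac12 .$$

Thus $1/\nu\le16k\Gamma D\le48\Gamma^2D$.

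*Lower bound.* Let $k=\Gamma/2$ and $n=2(k-1)$. A state consists of a position in $\{1,\dots,k\}$ and a clock modulo $n$. As the clock advances, an index $j$ runs through

$$1,2,\dots,k-1,\;k-1,\dots,2,1 .$$

At positions $j$ and $j+1$, the actions "down" and "up" lead to $j$ and $j+1$ respectively. At other positions, both actions leave the position unchanged.

The uniform policy has the uniform occupancy $p$. Every strategy spends a fraction $1/n$ of its time at each clock value, so $p$ has coverage $2k=\Gamma$.

Let $A$ and $B$ be the positions $1$ and $k$ at clock zero. Waiting for clock zero and then playing "down" or "up" for one lap reaches either goal within $D=2n$ steps.

Under the uniform policy, the transition matrix for one lap is a palindromic product of symmetric matrices, so it is symmetric. Within half a lap, moving a distance of at least $l\ge2$ requires $l$ prescribed outcomes of fair coins. The mean squared displacement is therefore at most

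$$1+\sum_{l\ge2}(2l-1)2^{-l}\le4$$

per half lap, and at most $16$ per lap.

For a reversible chain, the Dirichlet principle states that the crossing rate is the minimum of $\frac12\mathbb E(f(s_1)-f(s_0))^2$ over functions with $f=0$ on $A$ and $f=1$ on $B$ (Aldous and Fill, 2002, Chapter 3). The function $f(i)=(i-1)/(k-1)$ bounds the rate per lap by $8/(k-1)^2$. Since $k-1\ge\Gamma/4$,

$$T_p(A,B)\ge\frac{n(k-1)^2}8\ge\frac{\Gamma^2D}{256}.\qquad∎$$
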